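# Must-Link, Cannot-Link, and the Means Objective: Tight Approximation Bounds for Semi-Supervised Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard form of semi-supervised clustering is $k$-means with *must-link* and *cannot-link* constraints. When the cannot-link sets are disjoint, feasibility is easy to decide and $k$-center has a 2-approximation. The approximability of $k$-means in this model has remained open, and we determine it. Let $\Delta$ be the size of the largest cannot-link set, and allow $(1+\epsilon)k$ centers for some $\epsilon\in[0,1]$. We give a randomized $O(\min\{\Delta,1/\epsilon\})$-approximation that works in every metric space and satisfies every constraint. For all constants $\Delta$ and $\epsilon$, we prove a lower bound of the same order, assuming $P\ne NP$. With no additional centers our ratio is $O(k)$, and we show that $k^{1-\gamma}$ is NP-hard to achieve for every $\gamma>0$, even in the Euclidean plane. The algorithm builds a random hierarchical partition of the candidate centers, and uses it to coordinate the rounding of all cannot-link sets.

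## 1 Introduction

Center-based clustering asks us to open $k$ locations and send each input point to one of them, at small total distance. In semi-supervised learning the points come with annotations. A must-link (ML) constraint requires certain points to share a cluster, and a cannot-link (CL) constraint forbids it. Since the work of Wagstaff et al. (2001), these constraints have most often been combined with the $k$-means objective.

Arbitrary CL constraints encode graph coloring, so even feasibility is NP-hard (Davidson and Ravi 2005). Work on approximation has therefore concentrated on *disjoint* CL sets. For this model, Guo et al. (2025) give an optimal 2-approximation for $k$-center. They point out that only heuristics are known for $k$-means with both kinds of constraints, and name it as a further target. This paper answers that question.

Our algorithm shares two tools with the framework of Brubach et al. (2021) for *stochastic pairwise constraints* (SPCs), which limit the probability that given points are separated. That framework moves a constrained solution onto the centers of an ordinary clustering. It then expresses separation probabilities as distances between fractional assignments, and applies correlated rounding. CL constraints fall outside its scope, because the first step merges clusters. We use its nearest-center map to consolidate an LP solution, and correlated rounding to sample a random hierarchical partition of the *locations*. This partition then tells us which fractionally open locations should be rounded together.

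### 1.1 Formal Problem Definitions

The input contains points $\mathcal C$, locations $\mathcal F$, an integer $k$, and a metric $d$ on $\mathcal C\cup\mathcal F$. Distinct elements may be at distance zero. There are two types of constraints.

- *Must-link* (ML): $\mathcal C$ is partitioned into a family $\mathcal Q$ of **cliques**. All points of a clique go to the same location.
- *Cannot-link* (CL): $\mathcal Q$ is partitioned into a family $\mathcal K$ of **classes**. The cliques of a class go to pairwise distinct locations.

In other words, the CL sets are disjoint once each ML set has been contracted. An unconstrained point is a singleton clique in a class of its own. We write $\Delta=\max_{K\in\mathcal K}|K|$ and assume $\Delta\le\min\{k,|\mathcal F|\}$, which is equivalent to feasibility.

A solution consists of $S\subseteq\mathcal F$ and a map $\phi:\mathcal Q\to S$ that is injective on every class. For a fixed $p\ge1$, its cost is
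$$\sum_{Q\in\mathcal Q}\sum_{j\in Q}d(j,\phi(Q))^p .$$
We do not take a $p$-th root. Let $\mathrm{OPT}$ be the least cost subject to $|S|\le k$. We call this problem **$(k,p)$-ML-CL**, and for $p=1/p=2$ we call it **$k$-median-ML-CL**/**$k$-means-ML-CL**. In the *continuous* variant, $\mathcal C$ lies in Euclidean space, and centers may be placed anywhere and may coincide.

Given $\epsilon\in[0,1]$, and reading $1/0$ as $\infty$, define
$$L=\min\{\Delta,1/\epsilon\},\qquad \Lambda=\begin{cases}L^{p-1}&\text{if }p>1,\\ \ln(4L)&\text{if }p=1.\end{cases}$$
Constants hidden by asymptotic notation depend only on $p$.

### 1.2 Motivation

**Semi-Supervised Clustering:** Suppose that the data are split into batches, and an annotator sorts each batch into piles of the same kind. Nobody tells us which piles correspond across batches. Each pile is then a clique and each batch is a class.

**Linking Observations:** Suppose that objects are tracked in several separate recordings. The observations along one track belong to one object, while simultaneous tracks belong to different objects. Identifying objects across recordings again has the above form.

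### 1.3 Our Contribution

Section 2 proves our algorithmic result.

**Theorem 1.** *For every $\epsilon\in[0,1]$, a randomized algorithm for $(k,p)$-ML-CL runs in expected polynomial time and has the following guarantees.*

1. *It always satisfies all constraints and opens at most $(1+\epsilon)k$ locations.*
2. *Its expected cost is $O(\Lambda)\cdot\mathrm{OPT}$.*

For $k$-means-ML-CL, this gives ratio $O(\Delta)\le O(k)$ with $k$ centers, and ratio $O(1/\epsilon)$ with $(1+\epsilon)k$ centers. Section 3 extends the theorem to the continuous variant, and to solutions in which each center belongs to its own cluster.

Section 4 shows that these dependences are necessary.

**Theorem 2.** *For every $p>1$ there are $c,L_0>0$ with the following property. Fix $\Delta$ and $\epsilon\in[0,1]$ with $L\ge L_0$. On instances whose classes have at most $\Delta$ cliques, it is NP-hard to find a solution with at most $(1+\epsilon)k$ centers and cost at most $cL^{p-1}\cdot\mathrm{OPT}$.*

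**Theorem 3.** *For every $p>1$ and $\gamma\in(0,p-1)$, it is NP-hard to approximate $(k,p)$-ML-CL within $k^{p-1-\gamma}$, even in the Euclidean plane.*

Both theorems use Euclidean instances. They hold for the continuous variant as well as for $\mathcal F=\mathcal C$, and they exclude randomized algorithms unless $NP\subseteq BPP$.

The best ratio for $k$-means-ML-CL is thus $\Theta(\min\{\Delta,1/\epsilon\})$ for constant parameters. In terms of $k$, with no additional centers, the best exponent is $1$. For the median objective we obtain $O(\log 2L)$, and we do not know whether the logarithm is needed.

### 1.4 Further Related Work

For ML constraints alone, Brubach et al. (2021) give constant ratios for the center, supplier, median and means objectives. Jia et al. (2023) study $k$-means with ML and disjoint CL constraints, but their $O(\log k)$ guarantee covers only the ML case. Jia et al. (2026) obtain the ratio 2 for $k$-center with both constraints by local search. Heuristics for the means objective continue to be developed (Ren and Deng 2026).

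With singleton cliques, our problem is *chromatic clustering*. Ding and Xu (2012) give a $(1+\epsilon)$-approximation for its Euclidean means version, and Goyal, Jaiswal and Kumar (2020) give a $(9+\epsilon)$-approximation in general metrics. Both running times are exponential in $k$. Like Ding and Xu, we compute the final assignment by bipartite matching.

Several of our tools are classical. We use filtering (Lin and Vitter 1992; Charikar et al. 2002), density nets (Chan, Dinitz and Gupta 2006) and systematic sampling (Madow 1949). Separation bounds in terms of ball growth come from Călinescu, Karloff and Rabani (2005), Fakcharoenphol, Rao and Talwar (2004), and Mendel and Naor (2007). Lee and Naor (2005) relate random partitions to fractional ones, and Bartal (1996) contracts short edges before partitioning. Adamczyk et al. (2019) combine an ordinary clustering with a tree embedding for capacitated $k$-median.

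### 1.5 A Correlated Rounding Subroutine

As in Brubach et al. (2021), separation constraints are enforced by the following procedure, called **KT-Round**.

**Theorem 4** (Kleinberg and Tardos 2002). *Let $(\xi_v)_{v\in V}$ be probability vectors on a finite set of labels. In expected polynomial time one can label $V$ at random so that:*

1. *The label of each $v$ has distribution $\xi_v$.*
2. *Any $v,w$ receive different labels with probability at most $\|\xi_v-\xi_w\|_1$.*

## 2 A Framework for Approximating Clustering Problems with ML and CL Constraints

For a clique $Q$ and a location $i$, let $D(Q,i)=\big(\frac1{|Q|}\sum_{j\in Q}d(j,i)^p\big)^{1/p}$. Minkowski's inequality gives
$$D(Q,i)\le D(Q,i')+d(i,i'),\qquad d(i,i')\le D(Q,i)+D(Q,i'). \tag{1}$$
We minimize $\sum_{Q,i}|Q|\,D(Q,i)^p\,x_{i,Q}$ subject to
$$\sum_i x_{i,Q}=1\ \ \forall Q,\qquad \sum_{Q\in K}x_{i,Q}\le y_i\ \ \forall i,K,\qquad \sum_i y_i\le k,\qquad 0\le x,y\le1. \tag{2}$$
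The value of this LP is at most $\mathrm{OPT}$. We write $y(X)=\sum_{i\in X}y_i$.

Once $y$ is integral, each class is a separate matching problem. The difficulty is to find one rounding of $y$ that suits all classes. We build a random hierarchy that rarely separates nearby locations, and round so that every set in the hierarchy keeps its mass up to an additive error below one.

> **Algorithm 1: Approximating $(k,p)$-ML-CL**
>
> 1. Solve LP (2) and consolidate its solution (Section 2.1).
> 2. Use KT-Round to partition the remaining locations into nested cells (Section 2.2).
> 3. Order the cells and sample the open set $S$ (Section 2.3).
> 4. For each class $K$, compute a minimum-cost matching of $K$ into $S$.

### 2.1 Consolidating the Fractional Solution

We first choose the centers of an ordinary clustering, which we call *anchors*, and use the nearest-center map $\kappa$ from the analysis of Brubach et al. Merging all locations with the same image would violate CL constraints. We therefore move their mass toward the anchor only as far as the bounds $y_i\le1$ allow.

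**Lemma 5.** *In polynomial time we can find sets $A\subseteq V\subseteq\mathcal F$, an anchor $u_Q\in A$ for every clique, and a solution $(x,y)$ of (2) supported on $V$, such that:*

1. *$\sum_Q|Q|\,D(Q,u_Q)^p\le7^p\,\mathrm{OPT}$.*
2. *$Z:=\sum_Q\sum_{v\in V}|Q|\,x_{v,Q}\,d(u_Q,v)^p\le24^p\,\mathrm{OPT}$.*
3. *$|B(u,r)|\le4\,y(B(u,2r))$ for all $u\in A$ and $r\ge0$, where $B(u,r)=\{v\in V:d(u,v)\le r\}$.*

*Proof.* Let $(x^*,y^*)$ be optimal for the LP, and put $a_Q=(\sum_i x^*_{i,Q}D(Q,i)^p)^{1/p}$. Let $i_Q$ minimize $D(Q,\cdot)$, so that $D(Q,i_Q)\le a_Q$. Start with $A=\emptyset$, scan the cliques by nondecreasing $a_Q$, and add $i_Q$ to $A$ whenever $d(i_Q,A)>6a_Q$.

Let $\kappa(i)$ be an anchor nearest to $i$. Put $N(s)=\kappa^{-1}(s)$ and $u_Q=\kappa(i_Q)$. By (1) we have $D(Q,u_Q)\le7a_Q$, which proves the first claim.

Suppose that the anchor $s$ was added by $Q$. By Markov's inequality, the locations $i$ with $D(Q,i)\le2a_Q$ carry at least half of $Q$'s fractional assignment. They lie within $3a_Q$ of $s$, while every other anchor is farther than $6a_Q$ from $s$. They therefore belong to $N(s)$, and $y^*(N(s))\ge1/2$.

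List $N(s)$ by nondecreasing distance from $s$, with $s$ first. Define $y$ by distributing the mass $y^*(N(s))$ along this list, filling each location to $1$ before using the next. Let $V$ be the support of $y$.

Every prefix of the list has at least as much mass under $y$ as under $y^*$. Hence $y^*$ can be transported to $y$ without moving mass later in any list. When a fraction of $y_i^*$ moves to $i'$, move the same fraction of every $x^*_{i,Q}$ with it. This defines a feasible $(x,y)$.

For such a move within $N(s)$, and any anchor $u$,
$$d(u,i')\le d(u,i)+d(i,s)+d(s,i')\le d(u,i)+2d(i,s)\le3d(u,i).$$
Also $d(u_Q,i)\le7a_Q+D(Q,i)$ by (1). Minkowski's inequality now gives $(\sum_v x_{v,Q}\,d(u_Q,v)^p)^{1/p}\le24a_Q$, proving the second claim.

Finally, call $v\in V$ *light* if $y_v<1/2$. No anchor is light, and each $N(s)$ contains at most one light location. The ball $B(u,r)$ has at most $2y(B(u,r))$ members that are not light. The map $\kappa$ sends its light members to distinct anchors, which lie in $B(u,2r)$ because $d(v,\kappa(v))\le d(v,u)$. There are at most $2y(B(u,2r))$ such anchors. ∎

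### 2.2 Imposing Stochastic Pairwise Constraints on the Locations

Summing (2) over a largest class gives $y(V)\ge\Delta\ge L$. For $v,w\in V$ we may therefore define
$$R(v)=\min\{r\ge 0:y(B(v,r))\ge L\},\qquad \delta(v,w)=\frac{d(v,w)}{R(v)+R(w)+d(v,w)},$$
where $\delta(v,w)=0$ if $d(v,w)=0$. Inclusion of balls shows that $|R(v)-R(w)|\le d(v,w)$. It follows that $\delta$, a variant of the Steinhaus transform, satisfies the triangle inequality (Appendix A).

The denominator of $\delta(v,w)$ lies between $2R(v)$ and $2R(v)+2d(v,w)$. Thus
$$2R(v)\delta(v,w)\le d(v,w),\qquad\text{and}\qquad d(v,w)\le4R(v)\delta(v,w)\ \text{ if }\delta(v,w)\le\tfrac14. \tag{3}$$
Let $\nu(v,r)=|\{w\in V:\delta(v,w)\le r\}|$. For an anchor $u$ with $R(u)>0$, Lemma 5 and (3) give
$$\nu(u,1/16)\le|B(u,R(u)/4)|\le4y(B(u,R(u)/2))<4L. \tag{4}$$

**Definition 6.** A pair $v,w\in V$ is **tied at scale $\sigma$** if $\delta(v,w)\le\sigma/\nu(v,5\sigma)$ or $\delta(v,w)\le\sigma/\nu(w,5\sigma)$.

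At each scale we solve a clustering problem with SPCs. It has a diameter bound, must-link constraints for tied pairs, and separation bounds for other nearby pairs.

**Lemma 7.** *For any $\sigma>0$ we can efficiently sample a partition of $V$ such that:*

1. *Every part has $\delta$-diameter at most $29\sigma$.*
2. *Tied pairs are never separated.*
3. *A pair $u,v$ with $\delta(u,v)\le\sigma$ is separated with probability at most $\dfrac{4\delta(u,v)}{\sigma}\ln\dfrac{\nu(u,17\sigma)}{\nu(u,5\sigma)}$.*

*Proof.* In the complete graph on $V$, give tied pairs length zero and all other pairs their $\delta$-length. Let $\delta'$ be the shortest-path distance. We claim that
$$\delta'\le\delta\le2\delta'+\sigma. \tag{5}$$
Only the second inequality needs proof. Cut a simple shortest path into consecutive segments. A segment starting at $o$ ends at the first vertex at $\delta$-distance more than $2\sigma$ from $o$, or at the end of the path. It has at most $\nu(o,2\sigma)$ edges.

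A tied edge has $\delta$-length at most $\sigma$. So both ends of a tied edge in this segment lie within $3\sigma$ of $o$, and both satisfy $\nu(\cdot,5\sigma)\ge\nu(o,2\sigma)$. The edge therefore has $\delta$-length at most $\sigma/\nu(o,2\sigma)$. Thus tied edges contribute at most $\sigma$ to each segment. In every segment but the last, untied edges contribute more than $\sigma$. This proves (5).

Let $B'(v,t)$ be the closed $\delta'$-ball of radius $t$ around $v$. We use $V$ itself as the label set. Let $\xi_v$ be the distribution obtained by choosing $t$ uniformly from $[6\sigma,7\sigma]$, and then a uniform element of $B'(v,t)$. Run KT-Round and partition $V$ by label.

Locations with the same label are at $\delta'$-distance at most $14\sigma$, so (5) gives the first property. Tied locations have the same vector $\xi$, which gives the second.

For the third, put $\lambda=\delta'(u,v)\le\sigma$ and $g(t)=\ln|B'(u,t)|$. Both $B'(u,t)$ and $B'(v,t)$ contain $B'(u,t-\lambda)$ and are contained in $B'(u,t+\lambda)$. Their uniform distributions therefore have total variation distance at most
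$$1-\frac{|B'(u,t-\lambda)|}{|B'(u,t+\lambda)|}\le g(t+\lambda)-g(t-\lambda).$$
Since $g$ is nondecreasing,
$$\|\xi_u-\xi_v\|_1\le\frac2\sigma\int_{6\sigma}^{7\sigma}\big(g(t+\lambda)-g(t-\lambda)\big)\,dt\le\frac{4\lambda}{\sigma}\big(g(8\sigma)-g(5\sigma)\big).$$
By (5), we have $\lambda\le\delta(u,v)$, $g(8\sigma)\le\ln\nu(u,17\sigma)$ and $g(5\sigma)\ge\ln\nu(u,5\sigma)$. Theorem 4 completes the proof. ∎

Let $\sigma_\ell=2^{-\ell-9}$. Let $H\ge0$ be the least integer for which $29\sigma_H$ is below every positive value of $\delta$. This is polynomial in the input size. Sample a partition at each of the scales $\sigma_0,\dots,\sigma_H$.

The **cells of level $\ell$** are the parts of the common refinement of partitions $0,\dots,\ell$. Write $X_\ell(v)$ for the one containing $v$. Since $29\sigma_\ell\le2^{-\ell}/16$, inequality (3) gives
$$d(v,w)\le2^{-\ell}R(v)/4\qquad\text{for all }w\in X_\ell(v). \tag{6}$$
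In particular, the values of $R$ on a cell differ by a factor of at most $5/4$. Cells of level $H$ have diameter zero.

**Lemma 8.** *For every anchor $u$ and every $v\in V$,*
$$\sum_{\ell=0}^H\big(2^{-\ell}R(u)\big)^p\,\Pr[v\notin X_\ell(u)]\le O(\Lambda)\,d(u,v)^p .$$

*Proof.* Write $\delta=\delta(u,v)$. The left side vanishes if $R(u)=0$ or $\delta=0$, so assume that both are positive. Let $\pi_m$ be the probability that partition $m$ separates $u$ and $v$. By a union bound and a geometric sum, the left side is at most $2(512R(u))^p\sum_m\sigma_m^p\pi_m$. By (3), it suffices to show that $\sum_m\sigma_m^p\pi_m=O(\Lambda)\delta^p$.

The scales with $\sigma_m<\delta$ contribute at most $2\delta^p$. At the other scales Lemma 7 applies, and (4) gives $\nu(u,17\sigma_m)<4L$.

**Case $p>1$:** If $\pi_m>0$, the pair is not tied, so $\nu(u,5\sigma_m)>\sigma_m/\delta$. Put $t_m=4L\delta/\sigma_m$. Then $t_m>1$, and
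$$\sigma_m^p\pi_m\le4\delta\,\sigma_m^{p-1}\ln t_m=4(4L)^{p-1}\delta^p\cdot t_m^{1-p}\ln t_m .$$
Each interval $(2^i,2^{i+1}]$ contains at most one $t_m$. Hence the factors $t_m^{1-p}\ln t_m$ sum to at most $\sum_{i\ge0}(i+1)2^{-i(p-1)}=O(1)$.

**Case $p=1$:** Scale $m$ contributes at most $4\delta\ln\big(\nu(u,17\sigma_m)/\nu(u,5\sigma_m)\big)$. As $17\sigma_{m+2}\le5\sigma_m$, the even and odd terms telescope separately. Their total is at most $8\delta\ln(4L)$. ∎

### 2.3 Choosing the Open Locations

A clique that cannot be served inside its level-0 cell needs another center nearby. We provide these centers by merging cells around a sparse set of *hubs*.

Scan $V$ by nondecreasing $R$, and make $v$ a hub if all earlier hubs are farther than $3R(v)$ from it. Every $v$ then has a hub within $3R(v)$, and distinct hubs satisfy $d(z,z')>3\max\{R(z),R(z')\}$. The balls $B(z,R(z))$ around the hubs are disjoint, so there are at most $k/L$ hubs.

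Assign each level-0 cell $X$ to a hub $z$ minimizing $d(X,z)=\min_{v\in X}d(v,z)$. The cells assigned to one hub form a **group**. Order $V$ so that every group and every cell is consecutive, and so that the level-0 cells in a group appear by nondecreasing distance from its hub.

Suppose that $X_0(v)$ is assigned to $z$. The **reserve** $U(v)$ is the union of the level-0 cells $X$ of that group with
$$d(X,z)\le\max\{d(X_0(v),z),\,R(z)\}.$$
It is a prefix of the group, contains $X_0(v)$, and depends only on $X_0(v)$.

**Lemma 9.** *For every $v\in V$ we have $y(U(v))\ge L$ and $U(v)\subseteq B(v,10R(v))$.*

*Proof.* Let $z$ be the hub of $X_0(v)$. Suppose that a level-0 cell $X$ meets $B(z,R(z))$ at $w$. Then $R(w)\le2R(z)$, and (6) gives $X\subseteq B(z,1.5R(z))$. Every other hub is thus farther than $1.5R(z)$ from $X$, so $X$ is assigned to $z$. Hence $B(z,R(z))\subseteq U(v)$, which proves the first claim.

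Next, $d(X_0(v),z)\le3R(v)$, because some hub lies within $3R(v)$ of $v$. By (6) we get $d(v,z)\le3.25R(v)$, and so $R(z)\le4.25R(v)$. Each level-0 cell of $U(v)$ therefore contains a location $w$ with $d(w,z)\le4.25R(v)$. For this location, $d(v,w)\le7.5R(v)$ and $R(w)\le8.5R(v)$. By (6), the whole cell lies within $(7.5+8.5/4)R(v)\le10R(v)$ of $v$. ∎

Lay half-open intervals of lengths $y_v$ consecutively on $[0,y(V))$, in the chosen order. Pick $\omega\in[0,1)$ uniformly, and let $S_0$ contain the locations whose intervals meet $\omega+\mathbb Z$. Since $y_v\le1$, every consecutive set $X$ satisfies
$$|S_0\cap X|\in\{\lfloor y(X)\rfloor,\lceil y(X)\rceil\},\qquad \mathbb E_\omega|S_0\cap X|=y(X). \tag{7}$$
In particular, $|S_0|\le k$. We obtain $S$ as follows.

- **If $L=\Delta$:** Let $S=S_0$. By Lemma 9 and (7), every reserve contains at least $\Delta$ open locations.
- **If $L<\Delta$:** Add to $S_0$ the first unopened location of each group, if there is one. This adds at most $k/L=\epsilon k$ locations. A prefix $U$ of a group either was entirely open or has gained a location, so $|S\cap U|\ge y(U)$.

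In both cases $|S|\le(1+\epsilon)k$, and
$$|S\cap U|\ge\min\{y(U),\Delta\}\qquad\text{for every reserve }U. \tag{8}$$

### 2.4 Assigning the Cliques

The next statement completes the proof of Theorem 1.

**Theorem 10.** *The matchings in Step 4 of Algorithm 1 always exist, and their total expected cost is $O(\Lambda)\cdot\mathrm{OPT}$.*

*Proof.* Fix a class $K$. By integrality of bipartite matching, it suffices to construct a fractional matching of $K$ into $S$ and bound its cost.

For a cell $X$, let $K_X=\{Q\in K:u_Q\in X\}$. Rank these cliques by nonincreasing size, with a fixed rule for ties. We say that $Q\in K_X$ is *expelled from $X$* if its rank exceeds $|S_0\cap X|$.

Split each $Q\in K$ into *pieces* $(Q,v)$ of mass $x_{v,Q}$. Give each piece a target set:

- If $v\notin X_0(u_Q)$, or $Q$ is expelled from $X_0(u_Q)$, the target is $U(v)$.
- Otherwise the target is $X_\ell(u_Q)$, for the largest $\ell$ such that $Q$ is expelled from none of $X_0(u_Q),\dots,X_\ell(u_Q)$.

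**Feasibility:** We show that all pieces can be fractionally assigned to open locations in their targets, with load at most one per location. Cells and reserves form a laminar family. By Hall's condition, it is enough to check the following for each member $T$: the pieces whose targets lie in $T$ have total mass at most $|S\cap T|$.

Suppose that $T$ is a reserve. The target of $(Q,v)$ always meets $X_0(v)$, and $T$ is a union of level-0 cells. Thus every piece under consideration has $v\in T$. By (2), their mass is at most $\min\{y(T),|K|\}$, and (8) applies.

Now suppose that $T$ is a cell and does not equal any reserve. Then it contains no reserve. If the target of $(Q,v)$ lies in $T$, that target is some $X_\ell(u_Q)$, and $T$ equals one of $X_0(u_Q),\dots,X_\ell(u_Q)$. So $Q\in K_T$ is not expelled from $T$. There are at most $|S_0\cap T|$ such cliques, each of mass one.

**Distance of a piece:** Write $u=u_Q$, and let $i$ be any location in the target of $(Q,v)$. Lemma 9 and (6) give the following bounds.

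- If $v\notin X_0(u)$, then $d(u,i)\le d(u,v)+10R(v)\le11d(u,v)+10R(u)$.
- If $v\in X_0(u)$ and $Q$ is expelled from $X_0(u)$, then $U(v)=U(u)$ and $d(u,i)\le10R(u)$.
- Otherwise the target is $X_\ell(u)$. If $\ell=H$, then $d(u,i)=0$. If $\ell<H$, then $Q$ is expelled from $X_{\ell+1}(u)$ and $d(u,i)\le2^{-(\ell+1)}R(u)$.

Hence $d(u,i)^p$ is at most a constant times
$$d(u,v)^p+R(u)^p\,\mathbf 1[v\notin X_0(u)]+\sum_{\ell=0}^H\big(2^{-\ell}R(u)\big)^p\,\mathbf 1[Q\text{ is expelled from }X_\ell(u)]. \tag{9}$$

**Expelled cliques:** Condition on the cells and fix one cell $X$. Let $w_1\ge w_2\ge\cdots$ be the sizes of the cliques in $K_X$, and define
$$f(t)=\sum_r w_r\min\{1,\max\{0,r-t\}\}.$$
The cliques expelled from $X$ have total size $f(|S_0\cap X|)$. The function $f$ is linear between consecutive integers, so by (7) this quantity has expectation $f(y(X))$.

Moreover, $f(t)$ is the minimum of $\sum_{Q\in K_X}|Q|(1-q_Q)$ over all $q\in[0,1]^{K_X}$ with $\sum_Q q_Q\le t$. By (2), the choice $q_Q=\sum_{v\in X}x_{v,Q}$ is feasible for $t=y(X)$. Since $R$ varies on $X$ by a factor of at most $5/4$, we obtain
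$$\mathbb E_\omega\sum_{Q\text{ expelled from }X}|Q|\,R(u_Q)^p\le(5/4)^p\sum_{Q\in K_X}|Q|\,R(u_Q)^p\sum_{v\notin X}x_{v,Q}. \tag{10}$$

**Total cost:** Multiply (9) by $|Q|x_{v,Q}$ and sum over all pieces of all classes. Apply (10) to every cell of every level, and then average over the cells. With distances measured from the anchors, the fractional matchings have expected cost at most a constant times
$$Z+\sum_{Q,v}|Q|\,x_{v,Q}\sum_{\ell=0}^H\big(2^{-\ell}R(u_Q)\big)^p\Pr[v\notin X_\ell(u_Q)].$$
By Lemma 8, this is $O(\Lambda)Z$. Finally, (1) gives $D(Q,i)^p\le2^{p-1}\big(D(Q,u_Q)^p+d(u_Q,i)^p\big)$. The first two claims of Lemma 5 now bound the true expected cost by $O(\Lambda)\cdot\mathrm{OPT}$. ∎

## 3 Addressing Centroid Constraints and Continuous Centers

When $\mathcal F=\mathcal C$, the *Centroid Constraint* of Brubach et al. (2021) requires each center to be a member of its own cluster. Their reassignment step leaves the partition of the points unchanged, so it also preserves CL constraints.

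**Corollary 11.** *Theorem 1 also holds under the Centroid Constraint, and for the continuous variant.*

*Proof.* In any solution, discard the unused centers. Replace each remaining center $i$ by a member $i'$ of its cluster nearest to $i$. Every point $j$ of that cluster has $d(j,i')\le d(j,i)+d(i,i')\le2d(j,i)$. The new centers are distinct elements of $\mathcal C$, all constraints still hold, and the cost grows by a factor of at most $2^p$.

Applying this to the output of Algorithm 1 proves the first claim. Applying it to a continuous optimum shows that taking $\mathcal F=\mathcal C$ loses a factor of at most $2^p$, which proves the second. ∎

## 4 Matching Hardness Results for Problems with ML and CL Constraints

Place centers at spacing $1/h$ along a unit segment, with one spare center at one end. A class can absorb a surplus point at the other end by shifting $h$ points one step each. This costs $h^{1-p}$, which is small when $p>1$. We use one such segment for each edge of a graph, so that the spare centers must form a vertex cover. Large ML cliques prevent a class from borrowing the centers of adjacent segments.

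**The construction:** Let $G$ be a triangle-free graph with $n$ vertices, maximum degree at most 3 and no isolated vertices. Write $\mathrm{vc}(G)$ for the size of its smallest vertex cover. Suppose that $G$ is drawn in Euclidean space so that:

- All vertex coordinates are multiples of $1/q$, for an integer $q$.
- Each edge $e$ is a segment $I_e$ of length at most 1, and segments meet only at common endpoints.
- Segments of vertex-disjoint edges are at distance greater than $4r$.

Fix integers $h\ge2$ and $t\le n$. Let $\mathcal B_e$ be the $h+1$ points that divide $I_e$ into $h$ equal parts, including its ends. We call the elements of $\mathcal B=\bigcup_e\mathcal B_e$ *base points*. Put
$$\theta=\min\{r/2,\ 1/(2qh)\},\qquad M=\lceil(r/\theta)^p\rceil .$$
Coordinates of base points are multiples of $1/(qh)$, so distinct base points are at least $2\theta$ apart. A *heavy clique at $b$* consists of $M$ points located at $b$. If it pays less than $r^p$, its center is at distance less than $\theta$ from $b$.

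The instance has the following classes.

- For each $b\in\mathcal B$, a heavy clique at $b$, called its *guard*, forms a class by itself.
- For each edge $e$, the class $K_e$ contains $h+2$ singleton cliques: one at each point of $\mathcal B_e$, and a second one at an end of $I_e$. It also contains a heavy clique, called a *blocker*, at each point of $\mathcal B_f\setminus\mathcal B_e$, for every edge $f$ adjacent to $e$.

We set $k=|\mathcal B|+t$. Then $k\le3hn$, and every class has at most $5h+2\le6h$ cliques.

**Lemma 12.** *The instance has the following properties.*

1. *If $\mathrm{vc}(G)\le t$, some solution uses at most $k$ centers, chosen among the input points, and costs at most $1.5\,n\,h^{1-p}$.*
2. *If a solution with arbitrary centers $S$ has cost $\Gamma$, then $\mathrm{vc}(G)\le|S|-|\mathcal B|+\Gamma/r^p$.*

*Proof.* For the first claim, open a center at every base point and a second center at every vertex of the cover. Each base point carries at least two input points, so this is possible. Serve every heavy clique at its own base point, at no cost.

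For an edge $e$, the segment $I_e$ has two centers at one of its ends. If this is the end with two singletons, $K_e$ pays nothing. Otherwise, shift $h$ singletons one step toward it, at cost at most $h\cdot h^{-p}$. The blockers of $K_e$ use centers outside $I_e$, so the CL constraints hold. There are at most $1.5n$ edges, and the claim follows.

For the second claim, call a class *cheap* if it pays less than $r^p$. At most $\Gamma/r^p$ classes are not cheap. If the guard of $b$ is cheap, say that $b$ *owns* the center serving that guard. This center is at distance less than $\theta$ from $b$, so no center has two owners. Call the unowned centers *spare*. Their number is $|S|-|\mathcal B|$ plus the number of guards that are not cheap.

We show that if $K_e$ is cheap, some spare center lies within $2r$ of $I_e$. The singletons of $K_e$ use $h+2$ distinct centers within $r$ of $I_e$. One of these, say $s$, is not owned by a point of $\mathcal B_e$. If $s$ is spare, we are done.

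Otherwise, the owner $b\notin\mathcal B_e$ of $s$ lies within $r+\theta$ of $I_e$. It must be on an edge adjacent to $e$, so $K_e$ has a blocker at $b$. This blocker uses a center $s'\ne s$ at distance less than $\theta$ from $b$. The point $b$ owns only $s$, and every other base point is too far from $s'$ to own it. Thus $s'$ is spare, and it lies within $r+2\theta\le2r$ of $I_e$.

The edges whose segments come within $2r$ of a given spare center are pairwise adjacent. As $G$ is triangle-free, they have a common vertex. Choose such a vertex for every spare center that is near some edge, and choose one endpoint of every edge whose class is not cheap. These vertices cover $G$, and their number is at most $|S|-|\mathcal B|+\Gamma/r^p$. ∎

We use the following standard fact. Replacing every edge by a path of three edges increases $\mathrm{vc}(G)$ by exactly the original number of edges. The operation removes all triangles and preserves planarity. For maximum degree 3, it preserves the degree bound and multiplies the number of vertices by at most 4.

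*Proof of Theorem 2.* For some constant $\eta\in(0,1]$, it is NP-hard to distinguish $\mathrm{vc}(G)\le t$ from $\mathrm{vc}(G)\ge t+\eta n$ on graphs of maximum degree 3 (Berman and Karpinski 1999). After subdividing and decreasing $\eta$, we may assume that $G$ is triangle-free.

Place vertex $v$ at $\mathbf e_v/2\in\mathbb R^n$, where $\mathbf e_v$ is a standard basis vector. Every point of a segment has squared norm at least $1/8$, and vertex-disjoint edges use disjoint coordinates. Their segments are therefore at least $1/2$ apart, so we may take $q=2$ and $r=1/9$.

Let $L_0=12/\eta$ and $h=\lfloor\eta L/6\rfloor\ge2$. Classes have at most $6h\le L\le\Delta$ cliques, and $\epsilon k\le3hn/L\le\eta n/2$.

If $\mathrm{vc}(G)\le t$, then $\mathrm{OPT}\le1.5nh^{1-p}$. If $\mathrm{vc}(G)\ge t+\eta n$, Lemma 12 shows that any solution with at most $(1+\epsilon)k$ centers has
$$t+\eta n\le t+\epsilon k+9^p\,\Gamma .$$
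Thus $\Gamma\ge\eta n/(2\cdot9^p)$. The gap between the two cases is at least $\eta h^{p-1}/(3\cdot9^p)=\Omega(L^{p-1})$. ∎

*Proof of Theorem 3.* Deciding whether $\mathrm{vc}(G)\le t$ is NP-hard on planar graphs of maximum degree 3 (Garey and Johnson 1977). We may again assume that $G$ is triangle-free. A planar straight-line drawing on the grid $\{0,\dots,n\}^2$ can be computed in polynomial time (Schnyder 1990). After scaling by $1/(2n)$, it meets our requirements with $q=2n$ and $r=1/(12n^2)$, as Appendix A verifies.

Take $h=n^a$ for a constant integer $a$. The instance has polynomial size. If $\mathrm{vc}(G)\le t$, then $\mathrm{OPT}\le1.5nh^{1-p}$. Otherwise, Lemma 12 shows that every solution with at most $k$ centers costs at least $r^p$.

The gap is $\Omega(n^{a(p-1)-2p-1})$, while $k\le3n^{a+1}$. Choosing $a>3p/\gamma$ makes the gap exceed $k^{p-1-\gamma}$ for all large $n$. ∎

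## References

- Adamczyk, M.; Byrka, J.; Marcinkowski, J.; Meesum, S. M.; and Włodarczyk, M. 2019. Constant-factor FPT approximation for capacitated k-median. *ESA*.
- Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Berman, P.; and Karpinski, M. 1999. On some tighter inapproximability results. *ICALP*.
- Brubach, B.; Chakrabarti, D.; Dickerson, J. P.; Srinivasan, A.; and Tsepenekas, L. 2021. Fairness, semi-supervised learning, and more: A general framework for clustering with stochastic pairwise constraints. *AAAI*. arXiv:2103.02013.
- Călinescu, G.; Karloff, H.; and Rabani, Y. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34(2).
- Chan, T.-H. H.; Dinitz, M.; and Gupta, A. 2006. Spanners with slack. *ESA*.
- Charikar, M.; Guha, S.; Tardos, É.; and Shmoys, D. B. 2002. A constant-factor approximation algorithm for the k-median problem. *JCSS* 65(1).
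- Davidson, I.; and Ravi, S. S. 2005. Clustering with constraints: Feasibility issues and the k-means algorithm. *SDM*.
- Ding, H.; and Xu, J. 2012. Chromatic clustering in high dimensional space. arXiv:1204.6699.
- Fakcharoenphol, J.; Rao, S.; and Talwar, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS* 69(3).
- Garey, M. R.; and Johnson, D. S. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32(4).
- Goyal, D.; Jaiswal, R.; and Kumar, A. 2020. FPT approximation for constrained metric k-median/means. arXiv:2007.11773.
- Guo, L.; Jia, C.; Liao, K.; Lu, Z.; and Xue, M. 2025. Near-optimal algorithms for instance-level constrained k-center clustering. *IEEE TNNLS*. arXiv:2401.12533.
- Jia, C.; Guo, L.; Liao, K.; and Lu, Z. 2023. Efficient algorithm for the k-means problem with must-link and cannot-link constraints. *Tsinghua Sci. Technol.* 28(6).
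- Jia, C.; Guo, L.; Liao, K.; Lu, Z.; Chen, C.; and Xue, J. 2026. Approximation algorithm for constrained k-center clustering: A local search approach. arXiv:2601.11883.
- Kleinberg, J.; and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM* 49(5).
- Lee, J. R.; and Naor, A. 2005. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- Lin, J.-H.; and Vitter, J. S. 1992. ε-approximations with minimum packing constraint violation. *STOC*.
- Madow, W. G. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20(3).
- Mendel, M.; and Naor, A. 2007. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9(2).
- Ren, Y.; and Deng, S. 2026. Kempe swap k-means: A scalable near-optimal solution for semi-supervised clustering. arXiv:2603.27417.
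- Schnyder, W. 1990. Embedding planar graphs on the grid. *SODA*.
- Wagstaff, K.; Cardie, C.; Rogers, S.; and Schrödl, S. 2001. Constrained k-means clustering with background knowledge. *ICML*.

## A Omitted Details

**The triangle inequality for $\delta$:** Let $a=d(u,v)$ and $b=d(v,w)$. If $a=0$, then $R(u)=R(v)$ and $\delta(u,w)=\delta(v,w)$. The case $b=0$ is symmetric, and the case $d(u,w)=0$ is immediate. Otherwise, since $s\mapsto s/(c+s)$ is nondecreasing on $s>0$ for every $c\ge0$,
$$\delta(u,w)\le\frac{a+b}{R(u)+R(w)+a+b}\le\frac{a}{R(u)+R(v)+a}+\frac{b}{R(v)+R(w)+b}.$$
The last step uses $R(w)+b\ge R(v)$ and $R(u)+a\ge R(v)$. The right side is $\delta(u,v)+\delta(v,w)$.

**Separation in the planar drawing:** Before scaling, every segment has length at most $\sqrt2\,n$. The distance between two disjoint segments in the plane is attained at an endpoint of one of them, which is a grid point. If this point is collinear with the other segment, the distance is at least 1. Otherwise, it spans a triangle of area at least $1/2$ with that segment, and the distance is at least $1/(\sqrt2\,n)$. After scaling by $1/(2n)$, all lengths are at most 1, and disjoint segments are at distance at least $1/(2\sqrt2\,n^2)>1/(3n^2)=4r$.
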